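# An Exact Semantics for Discrete-Time STL Resilience, Computable in Time Linear in the Signal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resilient system recovers quickly from a violation and then remains correct for a long time. Chen, Lin, Smolka and Paoletti express such requirements in a logic built on Signal Temporal Logic (STL), and evaluate its formulas to sets of recoverability-durability pairs. Their soundness and completeness theorem gives no verdict for pairs of mixed sign. We show that this gap is real, and that changing their dominance order cannot close it. We then keep their values on atoms and replace the rules for composite formulas. Over discrete-time signals, the new value is exact: a specification still holds after tightening its recovery bounds by $a$ and its durability bounds by $b$ if and only if the value contains a pair that is at least $(a,b)$. Our main technical result computes this value, at a given time, in $O(h^2mn)$ steps from the Boolean traces of the STL formulas inside the atoms. Here $n$ is the signal length, $m$ and $h$ are the number of leaves and the height of the specification, and the bounds in the atoms are at most $n$. The dependence on $n$ is optimal. If predicates exempt from tightening are added to the logic, the Strong Exponential Time Hypothesis excludes time $\mathrm{poly}(m)\,n^{2-\varepsilon}$.

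## 1 Introduction

Resiliency asks two things of a Cyber-Physical System (CPS): that a violated requirement be restored soon, and that it then stay satisfied. A delivery drone that a gust pushes too close to a building, for instance, should regain a safe distance within a deadline and keep it for some minimum time. Given a recorded flight, an engineer wants to know whether this requirement was met. The engineer also wants to know how far the deadline could be shortened, and the minimum time lengthened, before it would fail.

Chen et al. [1] formalize such requirements as *STL-based Resiliency Specifications* (SRS). The atoms are the formulas $R_{\alpha,\beta}(\varphi)\equiv\neg\varphi\,\mathbf U_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi$, and they are combined by Boolean and temporal operators. The *Resilience Satisfaction Value* (ReSV) of an atom is a pair of margins, one for recoverability and one for durability. The ReSV of a composite formula is a set of pairs selected by a dominance order.

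The main theorem of [1] says that a pair above $\mathbf 0$ implies satisfaction and a pair below $\mathbf 0$ implies violation. It gives no verdict for a pair such as $(-1,1)$. It also attaches no guarantee to the magnitudes in the value of a composite formula.

**Our Contributions.** We work with discrete-time signals of finite length $n$.

- We show that the ReSV does not determine satisfaction, whichever dominance order is used (Proposition 1). A complete semantics therefore needs different composition rules.
- We give a semantics $r^*$ that agrees with the ReSV on atoms and is exactly sound and complete. It decides the specification and every uniform tightening or relaxation of its recovery and durability bounds (Theorem 1). It is the only antichain-valued semantics with this property (Corollary 1).
- We compute $r^*$ at a given time in $O(h^2mn)$ steps, given the Boolean traces of the STL formulas inside the atoms and assuming $\alpha,\beta\le n$ (Theorem 2). The value can contain $n/2$ pairs (Proposition 2), so the dependence on $n$ is optimal.
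- We show that this bound relies on the structure of SRS. With predicates exempt from tightening, time $\mathrm{poly}(m)\,n^{2-\varepsilon}$ is impossible under the Strong Exponential Time Hypothesis, SETH (Theorem 3).

The semantics $r^*$ applies the idea of validity domains from parametric STL [6,7], and Theorem 1 is a short induction once the definitions are in place. The difficulty lies in the computation. The standard search for the boundary of a two-parameter domain [8] takes $O(mn^2)$ time here, and the bound given in [1] for the ReSV is a polynomial whose degree grows with the nesting depth.

## 2 Preliminaries

A signal $\xi$ is defined on $\mathbb T=\{0,\dots,n\}$, where $n=|\xi|\ge1$. STL formulas have their usual Boolean semantics [5]. As in [1], they are bounded-time, and the last sample is repeated if their evaluation needs it.

The *trace* of an STL formula $\varphi$ is the word $w\in\{0,1\}^n$ with $w(t)=1$ iff $(\xi,t)\models\varphi$, for $0\le t<n$. Standard monitoring computes it in $O(n|\varphi|)$ time when predicates take constant time. A *0-run* or *1-run* is a maximal block of that letter. For $t\in\mathbb T$, following [1], let

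$$
\begin{aligned}
t_{rec}(t)&=\min\big(\{d\ge0: t+d<n,\ w(t+d)=1\}\cup\{n-t\}\big),\\
t_{dur}(t)&=\min\big(\{d\ge0: t'+d<n,\ w(t'+d)=0\}\cup\{n-t'\}\big),\qquad t'=t+t_{rec}(t).
\end{aligned}
$$

SRS formulas are generated by

$$\psi::=\top\mid R_{\alpha,\beta}(\varphi)\mid\neg\psi\mid\psi_1\wedge\psi_2\mid\psi_1\mathbf U_I\psi_2,$$

where $\alpha\ge0$, $\beta\ge1$, and $I=[l,u]$ is an integer interval with $0\le l\le u$. We include $\top$ so that $\mathbf F_I$ and $\mathbf G_I$, like $\vee$, are derived operators. The formula $\psi_1\mathbf U_I\psi_2$ holds at $t$ if there is a *witness* $t'\in(t+I)\cap\mathbb T$ such that $\psi_2$ holds at $t'$ and $\psi_1$ holds on $[t,t')$. For atoms,

$$(\xi,t)\models R_{\alpha,\beta}(\varphi)\iff t_{rec}(t)\le\alpha\ \text{ and }\ t_{dur}(t)\ge\beta. \tag{1}$$

If $t+\alpha+\beta\le n$, then (1) is the STL meaning of $\neg\varphi\,\mathbf U_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi$. Indeed, since $\beta\ge1$, the only possible witness is the first time from $t$ on at which $\varphi$ holds, and the caps $n-t$ and $n-t'$ do not affect either test. So on signals long enough for the specification, as assumed in [1], our satisfaction relation is that of STL.

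We also use (1) as the definition for arbitrary integers $\alpha,\beta$. An atom with $\alpha<0$ is then false, and an atom with $\beta\le0$ imposes only its deadline.

Pairs are written $x=(x_r,x_d)$, and $\le$ is the componentwise order. The order $\succ_{re}$ of [1] first compares $\mathrm{sign}(x_r)+\mathrm{sign}(x_d)$ and breaks ties by Pareto dominance. Equal or incomparable pairs are related by $=_{re}$. The ReSV of an atom is

$$r(R_{\alpha,\beta}(\varphi),\xi,t)=\{(\alpha-t_{rec}(t),\ t_{dur}(t)-\beta)\}.$$

Negation changes the sign of every pair. The operators $\wedge$ and $\mathbf G$ keep the $\succ_{re}$-minimal pairs in the union of their operands' values, while $\vee$ and $\mathbf F$ keep the maximal ones. Theorem 1 of [1] states the following, for $P=r(\psi,\xi,t)$.

1. If some $x\in P$ has $x\succ_{re}\mathbf0$, then $\psi$ holds.
2. If some $x\in P$ has $x\prec_{re}\mathbf0$, then $\psi$ fails.
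3. If $\psi$ holds, then some $x\in P$ has $x\succ_{re}\mathbf0$ or $x=_{re}\mathbf0$.
4. If $\psi$ fails, then some $x\in P$ has $x\prec_{re}\mathbf0$ or $x=_{re}\mathbf0$.

## 3 Exact Resilience in STL

We first say what an exact semantics should measure. We then define one and show how to compute it.

### 3.1 Tightened Resiliency Specifications

The undecided case $x=_{re}\mathbf0$ cannot be removed by a better proof or a better order.

**Proposition 1.** *Let $V$ be a set-valued semantics that agrees with $r$ on atoms, negates by changing the sign of every pair, and computes $V(\psi_1\wedge\psi_2)$ from $V(\psi_1)\cup V(\psi_2)$. Then there are an SRS formula $\psi$ and signals $\xi_1,\xi_2$ with*

$$V(\psi,\xi_1,0)=V(\psi,\xi_2,0),\qquad(\xi_1,0)\models\psi,\qquad(\xi_2,0)\not\models\psi.$$

Appendix B contains the proof. To give margins a meaning for every formula, we ask which stricter versions of the formula still hold.

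**Definition 1 (Tightening).** For $z=(a,b)\in\mathbb Z^2$, the formula $\psi^z$ is defined by $\top^z=\top$ and

$$
\begin{aligned}
R_{\alpha,\beta}(\varphi)^z&=R_{\alpha-a,\,\beta+b}(\varphi), & (\neg\psi)^z&=\neg(\psi^{-z}),\\
(\psi_1\wedge\psi_2)^z&=\psi_1^z\wedge\psi_2^z, & (\psi_1\mathbf U_I\psi_2)^z&=\psi_1^z\,\mathbf U_I\,\psi_2^z .
\end{aligned}
$$

The direction is reversed under negation, so that increasing $z$ always makes the whole formula harder to satisfy. Negative coordinates relax it. We have $\psi^{\mathbf0}=\psi$ and $(\psi^z)^{z'}=\psi^{z+z'}$.

### 3.2 Exact Semantics of Resiliency Specifications

**Definition 2 (Fronts).** A *front* is a finite antichain in $(\mathbb Z\cup\{\infty\})^2$ under $\le$. For a front $P$, let ${\downarrow}P=\{z\in\mathbb Z^2:z\le x\text{ for some }x\in P\}$. Write $\mathrm{Max}$ for the set of $\le$-maximal elements, and define

$$
\begin{aligned}
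P\sqcup Q&=\mathrm{Max}(P\cup Q),\\
P\sqcap Q&=\mathrm{Max}\{(\min(x_r,y_r),\min(x_d,y_d)):x\in P,\ y\in Q\},\\
{\sim}P&=\textstyle\mathop{\sqcap}_{x\in P}C(x).
\end{aligned}
$$

Here $C(x)$ contains $(-x_r-1,\infty)$ if $x_r$ is finite, contains $(\infty,-x_d-1)$ if $x_d$ is finite, and contains nothing else. An empty $\sqcup$ is $\emptyset$, and an empty $\sqcap$ is $\{(\infty,\infty)\}$.

**Lemma 1.** *A front $P$ is determined by ${\downarrow}P$. Moreover,*

$${\downarrow}(P\sqcup Q)={\downarrow}P\cup{\downarrow}Q,\qquad{\downarrow}(P\sqcap Q)={\downarrow}P\cap{\downarrow}Q,\qquad{\downarrow}({\sim}P)=\{z:-z\notin{\downarrow}P\}.$$

This lemma and those below are proved in Appendix C. In particular, $\sqcup$ and $\sqcap$ are associative and commutative.

**Definition 3 (Exact ReSV).** Omitting $\xi$, let $r^*(\top,t)=\{(\infty,\infty)\}$ and

$$
\begin{aligned}
r^*(R_{\alpha,\beta}(\varphi),t)&=r(R_{\alpha,\beta}(\varphi),t),\\
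r^*(\neg\psi,t)&={\sim}r^*(\psi,t),\\
r^*(\psi_1\wedge\psi_2,t)&=r^*(\psi_1,t)\sqcap r^*(\psi_2,t),\\
r^*(\psi_1\mathbf U_I\psi_2,t)&=\bigsqcup_{t'\in(t+I)\cap\mathbb T}\Big(r^*(\psi_2,t')\sqcap\mathop{\sqcap}_{t\le t''<t'}r^*(\psi_1,t'')\Big).
\end{aligned}
$$

**Example 1.** Take two atoms with values $\{(2,5)\}$ and $\{(3,3)\}$. The ReSV assigns $\{(2,5),(3,3)\}$ to both their disjunction and their conjunction. The exact value of the disjunction is the same. The exact value of the conjunction is $\{(2,3)\}$, the largest tightening that both atoms survive.

**Theorem 1 (Exact Soundness and Completeness).** *Let $\psi$ be an SRS formula, $\xi$ a finite discrete-time signal, and $t\in\mathbb T$. With atoms interpreted by (1), for every $z\in\mathbb Z^2$,*

$$(\xi,t)\models\psi^z\iff\exists\,x\in r^*(\psi,\xi,t)\text{ with }x\ge z.$$

*In particular:*

1. *$(\xi,t)\models\psi$ iff some pair in $r^*(\psi,\xi,t)$ is at least $\mathbf0$.*
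2. *$(\xi,t)\models\neg\psi$ iff every pair in $r^*(\psi,\xi,t)$ has a negative coordinate.*

The theorems are proved in Appendix D.

**Remark 1 (Relation to the theorem of [1]).** A nonempty front $r^*(\psi,\xi,t)$ satisfies all four implications listed in Section 2, with $\mathrm{sign}(\infty)=1$. To see this, note that $x\succ_{re}\mathbf0$ means $x\ge\mathbf0$ and $x\ne\mathbf0$, and dually for $\prec_{re}$. An antichain containing a pair $x\prec_{re}\mathbf0$ therefore contains no pair $y\ge\mathbf0$. Theorem 1 adds a verdict in the case left open, and a verdict for every $z\neq\mathbf0$.

**Corollary 1.** *The semantics $r^*$ is the only front-valued semantics satisfying Theorem 1. More generally, let $V$ be any semantics such that $V(\psi,\xi,t)$ determines whether $(\xi,t)\models\psi$ and, together with $z$, determines $V(\psi^z,\xi,t)$. Then $V(\psi,\xi,t)$ determines $r^*(\psi,\xi,t)$. The semantics $r^*$ itself has both properties.*

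See Appendix A for the proof.

### 3.3 Computing the Exact Semantics

We use a unit-cost RAM and assume that every atom has $\alpha,\beta\le n$, as is the case when the signal is long enough for $\psi$. Interval bounds larger than $n+1$ are replaced by $n+1$, and double negations are removed.

Let $m$ be the number of leaves of $\psi$, counting each occurrence of an atom or of $\top$. Let $h\ge1$ bound the height of its syntax tree, not counting negations.

We push negations to the leaves, using $\vee$ and the dual operator $\chi_1\overline{\mathbf U}_I\chi_2\equiv\neg(\neg\chi_1\mathbf U_I\neg\chi_2)$. This preserves $m$, $h$ and the meaning of every $\psi^z$. Let $\epsilon_i=-1$ if atom $i$ is now negated, and $\epsilon_i=1$ otherwise. In $\psi^{(a,b)}$, its bounds are $\alpha_i-\epsilon_ia$ and $\beta_i+\epsilon_ib$.

The algorithm traces the boundary of ${\downarrow}r^*$ in the grid $\Gamma=\{-K,\dots,K\}^2$, where $K=n+1$. A *column* of $\Gamma$ fixes $a$, and a *row* fixes $b$. The starting observation is that an atom with a large bound cannot see short runs of its trace. As a result, the traces have a short description on an average row or column.

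**Definition 4 (Weights).** For $j\ge1$, let $\rho_i^0(j)$ and $\rho_i^1(j)$ be the numbers of 0-runs and 1-runs of length at least $j$ in the trace of atom $i$. Both are $0$ for $j\le0$. Column $a$ and row $b$ have the weights

$$W_{col}(a)=m+\sum_i\rho_i^0(\alpha_i-\epsilon_ia+1),\qquad W_{row}(b)=m+\sum_i\rho_i^1(\beta_i+\epsilon_ib).$$

A run of length $\ell$ is counted for exactly $\ell$ values of $j$, so $\sum_j(\rho_i^0(j)+\rho_i^1(j))=n$. Hence

$$\sum_{a=-K}^KW_{col}(a)+\sum_{b=-K}^KW_{row}(b)\le2m(2K+1)+mn=O(mn). \tag{2}$$

**Definition 5 (Segments and Profiles).** A *segment* $S$ is a sequence $z_1<\dots<z_k$ of consecutive points in one row or one column of $\Gamma$. Its weight $W(S)$ is the total weight of all rows and columns that meet it. The *profile* of a subformula $\chi$ on $S$ is

$$f_\chi(t)=\#\{j:(\xi,t)\models\chi^{z_j}\}.$$

A *description* of an integer function on $\mathbb T$ is an ordered partition of $\mathbb T$ into intervals, called *pieces*, together with an affine expression of slope $-1$, $0$ or $1$ for the function on each piece. Its *size* is the number of pieces.

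By Theorem 1, $\chi^{z_j}$ holds at $t$ iff $f_\chi(t)\ge j$. Profiles therefore combine by $\min$ for $\wedge$, by $\max$ for $\vee$, and by

$$
(f\,\mathbf U_I\,g)(t)=\max_{t'\in(t+I)\cap\mathbb T}\min\Big(g(t'),\min_{t\le t''<t'}f(t'')\Big),\qquad
f\,\overline{\mathbf U}_I\,g=k-\big((k-f)\,\mathbf U_I\,(k-g)\big).
$$

Here an empty maximum is $0$ and an empty minimum is $k$.

**Lemma 2.** *After $O(mn)$ preprocessing of the traces, descriptions of all leaf profiles on any segment $S$ can be produced in $O(W(S))$ time. Their total size is $O(W(S))$.*

**Lemma 3.** *Let $\circ$ be one of $\min,\max,\mathbf U_I,\overline{\mathbf U}_I$, and let $f,g:\mathbb T\to\{0,\dots,k\}$ have descriptions of total size $p$.*

1. *A description of $f\circ g$ of size at most $cp$ can be computed in $O(p)$ time, where $c\ge1$ is an absolute constant.*
2. *If $k=1$ and $\nu$ counts 1-runs, then $\nu(f\circ g)+3\le(\nu(f)+3)+(\nu(g)+3)$.*

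Applying the first statement at every node would give a size bound exponential in $h$. Binary search using only Boolean evaluations would lose a factor $\log n$. The next lemma avoids both losses. After each level of the formula, it makes a constant number of Boolean evaluations and discards the values that can no longer be the answer.

**Lemma 4.** *After the preprocessing of Lemma 2, the value $f_\psi(t)$ can be computed in $O(h^2W(S))$ time, for any given segment $S$ and time $t$.*

**Algorithm for computing $r^*$.** Fix $t$. Let $H(a)$ be the largest $b$ with $(a,b)\in\Gamma$ and $(\xi,t)\models\psi^{(a,b)}$, or $-\infty$ if there is none. Start at $(a,b)=(-K,K)$. While $a\le K$ and $b\ge-K$, take the applicable step below.

- **Column step**, if $W_{col}(a)\ge W_{row}(b)$. Take the longest block of rows $b,b-1,\dots,b'$ of $\Gamma$ whose total weight is at most $W_{col}(a)$. Compute $\kappa=f_\psi(t)$ on the segment $\{a\}\times[b',b]$.
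  - (i) If $\kappa>0$, record $H(a)=b'+\kappa-1$ and move to $(a+1,H(a))$.
  - (ii) Otherwise move to $(a,b'-1)$.
- **Row step**, if $W_{col}(a)<W_{row}(b)$. Take the longest block of columns $a,a+1,\dots,a'$ of $\Gamma$ whose total weight is at most $W_{row}(b)$. Compute $\kappa=f_\psi(t)$ on $[a,a']\times\{b\}$, and record $H=b$ for the first $\kappa$ columns of the block.
  - (i) If $a+\kappa\le a'$, move to $(a+\kappa,b-1)$.
  - (ii) Otherwise move to $(a'+1,b)$.

Set $H=-\infty$ on all remaining columns. Output the pairs $(a,H(a))$ for which $H(a)$ is finite and either $a=K$ or $H(a)>H(a+1)$. In the output, replace every coordinate $K$ by $\infty$.

**Theorem 2 (Linear-Time Evaluation).** *Let $\psi$ be an SRS formula with $m$ leaves and height at most $h$, where $h\ge1$, and suppose its atoms have $\alpha,\beta\le n$. Given $t$ and the traces of the STL formulas in the atoms, the algorithm computes $r^*(\psi,\xi,t)$ in $O(h^2mn)$ time. The result has at most $2n+3$ pairs.*

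The bound does not depend on the lengths of the intervals in $\psi$. It does depend on every atom being tightened. To make this precise, call a leaf *frozen* if it is an STL predicate that tightening leaves unchanged. Give it the value $\{(\infty,\infty)\}$ where it holds and $\emptyset$ elsewhere. Theorem 1 remains true for this extension, and walking the boundary one grid point at a time computes $r^*$ in $O(mn^2)$ time.

**Theorem 3 (Frozen Predicates).** *Assume SETH. For no $\varepsilon>0$ can $r^*(\psi,\xi,0)$ be computed in time $\mathrm{poly}(m)\,n^{2-\varepsilon}$ for SRS formulas with frozen leaves.*

## 4 Case Study

We compare the two semantics on an example that can be solved by hand. A vehicle is driven by its primary controller during $[0,N)$ and by a backup controller during $[N,2N)$. Let $p$ mean that the backup is active, so that $n=2N$ and $p$ has the trace $0^N1^N$. Consider

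$$\psi_N=\mathbf F_{[0,N-1]}\big(R_{N,1}(p)\wedge R_{N,1}(\neg p)\big).$$

The formula asks for an instant at which the backup is due within $N$ steps and the primary still has at least one step to run. Shortening the deadline pushes this instant later, while lengthening the required duration pushes it earlier.

**Proposition 2.** *For $N\ge3$,*

$$r^*(\psi_N,\xi,0)=\{(j,N-1-j):0\le j<N\},\qquad r(\psi_N,\xi,0)=\{(N-2,N-1),(N,N-2)\}.$$

The calculation is in Appendix B. For $N=100$, every coordinate in the ReSV is at least $98$, yet the specification fails when tightened by $(50,50)$. So even a conclusive ReSV need not consist of valid margins. The exact value gives the actual trade-off, $a+b\le99$ for $a,b\ge0$.

The exact value has $n/2$ pairs although $\psi_N$ has only three leaves. Listing it takes $\Omega(n)$ time, which matches Theorem 2.

## 5 Related Work

The logic SRS, its atomic values, and the theorem we strengthen are due to Chen et al. [1]. Their later work on control [2] optimizes the values of atoms, on which $r$ and $r^*$ agree. Zhang et al. [3] develop a spatial counterpart with a modified dominance order, retaining negation by change of sign and conjunction by selection from a union. Proposition 1 shows that, in the temporal setting, a modification of this kind cannot give an exact semantics. We make no claim about spatial operators. Another notion of resilience, the largest disturbance under which a system satisfies a formula, is studied by Das et al. [4].

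The closest semantic idea is the validity domain of a parametric STL formula, introduced by Asarin et al. [6]. The set ${\downarrow}r^*$ is such a domain for the two-parameter formula $\psi^{(a,b)}$, with (1) governing out-of-range bounds. Bakhirkin et al. [7] propagate validity domains recursively through a formula. Ergurtuna and Aydin Gol [8] search a grid of two monotone parameters by walking along a boundary, with one evaluation per step. We know of no earlier linear-time bound for the domains considered here. Theorem 3 shows that, under SETH, such a bound with polynomial dependence on formula size cannot hold for all monotone formulas with two timing parameters.

Evaluating formulas in a lattice with an order-reversing negation is standard in multi-valued verification; see Kupferman and Lustig [9]. Pareto sets of admissible space and time perturbations serve as a robustness measure in [10,11]. Definition 1 is a two-dimensional analogue of the strengthening of STL predicates used in [12].

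The algorithm draws on several known techniques. Boolean monitoring on lists of intervals is due to Maler and Ničković [5]. The first part of Lemma 3 is a discrete version of the piecewise-linear monitoring of Donzé, Ferrère and Maler [13], whose general bound is exponential in the formula height. Like their method, it uses Lemire's sliding-window algorithm [14]. Lemma 4 applies prune-and-search in the manner of Megiddo [15], with linear-time median selection [16]. Our additions are the run-length weights, the use of pruning to control descriptions across levels of the formula, and the weighted boundary walk.

## 6 Conclusion

We have given discrete-time SRS formulas a set-valued semantics that decides satisfaction in every case, and whose pairs are precisely the maximal uniform tightenings that a signal tolerates. It agrees with the original semantics on atoms. For bounds $\alpha,\beta\le n$, its value at a given time is computable in time linear in the signal length and polynomial in the formula size.

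We have not implemented the algorithm. We leave open whether the factor $h^2$ can be removed, and whether comparable bounds hold for online evaluation or for continuous-time signals.

## A Proof of Corollaries

**Proof of Corollary 1.** The equivalence in Theorem 1 fixes the set ${\downarrow}P$ for the value $P$ of a formula. By Lemma 1, this fixes $P$.

A semantics $V$ as in the statement determines the truth of every $\psi^z$. It therefore determines ${\downarrow}r^*(\psi,\xi,t)$, and hence $r^*(\psi,\xi,t)$.

Finally, $r^*$ determines truth by Theorem 1. The proof of that theorem allows arbitrary integer bounds in atoms. Since $(\psi^z)^{z'}=\psi^{z+z'}$, it gives $r^*(\psi^z,\xi,t)=r^*(\psi,\xi,t)-z$. ∎

## B Proof of Propositions

**Proof of Proposition 1.** Let $\psi=R_{2,2}(p)\wedge\neg R_{2,2}(q)$, where $p$ and $q$ test different components of a signal with $n=7$. Choose the following traces. The values shown are at time $0$.

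| Signal | Trace of $p$ | Trace of $q$ | Pair of $R_{2,2}(p)$ | Pair of $R_{2,2}(q)$ | $\psi$ |
|---|---|---|---|---|---|
| $\xi_1$ | 0111000 | 0100000 | $(1,1)$ | $(1,-1)$ | true |
| $\xi_2$ | 0001110 | 0001000 | $(-1,1)$ | $(-1,-1)$ | false |

On both signals, the union of the values of the two conjuncts is $\{(1,1),(-1,1)\}$. Thus $V$ gives $\psi$ the same value on both. ∎

**Proof of Proposition 2.** At a time $j<N$, the two atoms have the pairs $(j,N-1)$ and $(N,N-1-j)$. Their componentwise minimum is $(j,N-1-j)$. These $N$ minima are pairwise incomparable, which gives the formula for $r^*$.

Now consider $r$. For $1\le j\le N-2$, the two pairs are positive and incomparable, so the conjunction retains both. For $j=0$ it retains only $(0,N-1)$, and for $j=N-1$ only $(N,0)$. These last two pairs have sign sum $1$ and are discarded by $\mathbf F$. Among the others, the maximal pairs are $(N-2,N-1)$ and $(N,N-2)$. ∎

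## C Proof of Lemmas

**Proof of Lemma 1.** Suppose ${\downarrow}P={\downarrow}Q$, and let $x\in P$. Replace each infinite coordinate of $x$ by an integer larger than all finite coordinates in $Q$. The resulting point lies in ${\downarrow}Q$, so $x\le y$ for some $y\in Q$. By symmetry, $y\le x'$ for some $x'\in P$. Since $P$ is an antichain, $x=y=x'$. Hence $P\subseteq Q$, and likewise $Q\subseteq P$.

Deleting non-maximal elements from a finite set does not change the points below it. This gives the identity for $\sqcup$. It also gives the identity for $\sqcap$, because $z$ is below the componentwise minimum of $x$ and $y$ iff it is below both.

For $z=(a,b)$, we have $-z\not\le x$ iff $-a>x_r$ or $-b>x_d$. This is equivalent to $z\in{\downarrow}C(x)$. Intersecting over $x\in P$ gives the last identity. ∎

**Proof of Lemma 2.** For each atom and each $j\ge1$, store its 0-runs of length at least $j$ in time order, and do the same for its 1-runs. With each 1-run, store the preceding 0-run if there is one. A run of length $\ell$ enters $\ell$ lists, so the lists take $O(n)$ time per atom. They also give all the weights in $O(mn)$ time.

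The leaves $\top$ and $\neg\top$ have constant profiles. Fix an atom $i$. As $z$ ranges over $S$, its tightened bounds range bijectively over $A\times B$, where $A$ and $B$ are integer intervals and at least one is a singleton. By (1), the number of these bounds for which the atom holds at $t$ is $g_A(t)g_B(t)$, where

$$g_A(t)=\#\{\alpha'\in A:\alpha'\ge t_{rec}(t)\},\qquad g_B(t)=\#\{\beta'\in B:\beta'\le t_{dur}(t)\}.$$

The leaf's profile is $g_Ag_B$, or $k-g_Ag_B$ if the leaf is negated.

*The factor $g_A$.* If $\max A<0$, it is zero. Otherwise let $j=\max(\min A,0)+1$, so that $j-1\in A$. Outside the 0-runs of length at least $j$, we have $0\le t_{rec}\le j-1$. There $g_A$ equals the constant $\#\{\alpha'\in A:\alpha'\ge0\}$. On a 0-run $[s,s')$ we have $t_{rec}(t)=s'-t$, so $g_A$ has at most three pieces on it. The stored list thus gives a description of size $O(1+\rho_i^0(j))$.

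*The factor $g_B$.* If $\max B\le0$, it is constant. Otherwise let $j'=\max(\min B,1)\in B$. Outside the 1-runs of length at least $j'$ and their preceding 0-runs, we have $0\le t_{dur}\le j'-1$. There $g_B$ equals the constant $\#\{\beta'\in B:\beta'\le0\}$. On a 1-run $[s,s')$ we have $t_{dur}(t)=s'-t$, and on the preceding 0-run $t_{dur}$ is constant. This gives a description of size $O(1+\rho_i^1(j'))$.

One factor takes values in $\{0,1\}$. Its sloped pieces have at most two points, so they can be split into constant pieces. Overlaying the two partitions then describes the product, in time linear in their sizes.

Because $j-1\in A$ and $j'\in B$, the terms $\rho_i^0(j)$ and $\rho_i^1(j')$ occur in the weights of a column and a row that meet $S$. Summing over all leaves gives $O(W(S))$. ∎

**Proof of Lemma 3.** *Statement 1.* For $\min$ and $\max$, overlay the two partitions. On each cell, the two affine functions change order at most once.

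Next consider the maximum of a described function over the sliding window $(t+[l,u])\cap\mathbb T$. If the window is nonempty, the maximum is attained at one of its ends or at a piece endpoint inside it. The values at the two ends, $t+l$ and $\min(t+u,n)$, have descriptions of size $O(p)$. The maximum over the piece endpoints is a step function that changes only when an endpoint enters or leaves the window.

Endpoints enter and leave in the same order. Keep in a queue those that are strictly larger in value than all later endpoints in the window. Each is inserted and deleted at most once, so the step function is computed in $O(p)$ time [14]. Taking the maximum of the three functions handles sliding maxima. Sliding minima are symmetric.

Now let $v=f\,\mathbf U_{[0,n]}\,g$ and $e=\max(f,g)$. Then $v(n)=g(n)$, and for $t<n$,

$$v(t)=\max\big(g(t),\min(f(t),v(t+1))\big)=\min\big(e(t),\max(g(t),v(t+1))\big).$$

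So $v(t)$ is $v(t+1)$ clipped to $[g(t),e(t)]$. Let $[s,s']$ be a cell on which $g$ and $e$ are both affine, and put $y=v(s')$. We claim that

$$v(t)=\min\big(e(t),\max(g(t),y)\big)\qquad(s\le t\le s').$$

This holds at $s'$ because $g\le v\le e$. Assume it at $t+1$, and distinguish three cases.

- If $v(t+1)=y$, the claim at $t$ is the recurrence itself.
- If $v(t+1)>y$, then $v(t+1)=g(t+1)>y\ge g(s')$. So $g$ decreases on the cell, and both $y$ and $v(t+1)$ clip to $g(t)$.
- If $v(t+1)<y$, then $v(t+1)=e(t+1)<y\le e(s')$. So $e$ increases on the cell, and both $y$ and $v(t+1)$ clip to $e(t)$.

Thus $v$ has $O(1)$ pieces per cell. Processing the cells from right to left computes it in $O(p)$ time.

For $t+l>n$ we have $(f\,\mathbf U_{[l,u]}\,g)(t)=0$. Otherwise,

$$(f\,\mathbf U_{[l,u]}\,g)(t)=\min\Big(\min_{t\le t'<t+l}f(t'),\ \max_{t'\in(t+[l,u])\cap\mathbb T}g(t'),\ v(t+l)\Big).$$

To check this, fix a threshold $j\in\{1,\dots,k\}$. A witness for the left side being at least $j$ makes all three terms at least $j$. Conversely, if all three are at least $j$, the first $t'\ge t+l$ with $g(t')\ge j$ is a witness.

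So $\mathbf U_I$, and hence $\overline{\mathbf U}_I$, is a composition of a bounded number of the operations already treated. This proves Statement 1.

*Statement 2.* Every 1-run of $\min(f,g)$ or $\max(f,g)$ ends where a 1-run of $f$ or $g$ ends. Each therefore has at most $\nu(f)+\nu(g)$ such runs.

Let $t$ be the last point of a 1-run of $f\,\mathbf U_{[l,u]}\,g$. A witness later than $t+l$ would also be a witness for $t+1$, so the witness is $t+l$.

If a 1-run of $g$ ends at $t+l$, assign that run to $t$. Otherwise $g(t+l+1)=1$, but $t+l+1$ is not a witness for $t+1$. Since $f=1$ on $[t,t+l)$, this forces $l\ge1$ and $f(t+l)=0$. Assign to $t$ the 1-run of $f$ that ends at $t+l-1$.

The assigned run determines $t$, so $\nu(f\,\mathbf U_I\,g)\le\nu(f)+\nu(g)$. Complementing a Boolean function adds at most one 1-run. Hence $\nu(f\,\overline{\mathbf U}_I\,g)\le\nu(f)+\nu(g)+3$. ∎

**Proof of Lemma 4.** Compute the leaf descriptions by Lemma 2. Let $q$ be their total size, so that $m\le q=O(W(S))$.

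For $1\le j\le k$, let $\nu_j(\chi)$ be the number of 1-runs of the Boolean function $[f_\chi\ge j]$. For a leaf, this is at most the size of its description. By Lemma 3(2), every family $\mathcal F$ of disjoint subtrees satisfies

$$\sum_{\chi\in\mathcal F}(\nu_j(\chi)+3)\le q+3m\le4q. \tag{3}$$

A *probe at $j$* decides whether $f_\psi(t)\ge j$. It thresholds the leaf descriptions and applies Lemma 3 bottom-up with $k=1$, rewriting every result as a list of runs. Nodes of equal depth root disjoint subtrees, so by (3) a probe takes $O(hq)$ time.

Let $\mathcal F_\ell$ be the family of maximal subtrees of height at most $\ell$. Then $\mathcal F_0$ consists of the leaves, and $\mathcal F_h=\{\psi\}$. For $\ell\ge1$, each member of $\mathcal F_\ell$ either belongs to $\mathcal F_{\ell-1}$ or has both children in it. After round $\ell$, we maintain:

- integers $\lambda\le\mu$ with $\lambda\le f_\psi(t)\le\mu$;
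- descriptions of the profiles of the members of $\mathcal F_\ell$, clipped to $[\lambda,\mu]$, of total size at most $45q$.

Initially $\ell=0$ and $[\lambda,\mu]=[0,k]$. Whenever $\lambda=\mu$, we return that value. Each round has three steps.

*Advance.* A clipped profile minus $\lambda$ is the profile on the subsegment $z_{\lambda+1},\dots,z_\mu$. Lemma 3(1) therefore gives the clipped profiles for the next family in $O(q)$ time, with total size at most $45cq$.

*Prune.* Let $E$ be the multiset of values at piece endpoints that lie strictly between $\lambda$ and $\mu$. Then $|E|\le90cq$. While $|E|>q$, find a median $j$ of $E$ in linear time [16] and probe at $j$. If $f_\psi(t)\ge j$, set $\lambda=j$; otherwise set $\mu=j-1$. Remove from $E$ all values that are no longer strictly between $\lambda$ and $\mu$. Each iteration at least halves $|E|$, so there are $O(1)$ probes.

*Compress.* Clip the descriptions to the new interval, where $\lambda<\mu$. Call two consecutive times a *switch* of $\chi$ if $[f_\chi\ge\mu]$ differs at them. The earlier clipping does not affect this test. By (3), the current family has at most $8q$ switches in total.

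Call a piece *special* if it has an endpoint value strictly between $\lambda$ and $\mu$, or if it contains both times of a switch. There are at most $q+8q=9q$ special pieces. Each becomes at most three pieces after clipping.

Every other piece is monotone and lies entirely at or below $\lambda$, or entirely at or above $\mu$. It therefore becomes constant. Merge adjacent non-special pieces that have the same value. Each resulting block is followed by a special piece, a switch, or the end of $\mathbb T$. So there are at most $9q+8q+m\le18q$ blocks. The total size is at most $27q+18q=45q$, which restores the invariant.

Each round takes $O(hq)$ time. After round $h$, the clipped profile of $\psi$ at $t$ equals $f_\psi(t)$, because that value lies in $[\lambda,\mu]$. The total time is $O(h^2q)$. ∎

## D Proof of Theorems

**Proof of Theorem 1.** We show by induction on $\psi$, for all $t$ and $z$, that $\psi^z$ holds at $t$ iff $z\in{\downarrow}r^*(\psi,t)$. The atoms may have arbitrary integer bounds.

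- For $\top$, both sides always hold.
- For an atom, by (1), $R_{\alpha-a,\beta+b}(\varphi)$ holds iff $a\le\alpha-t_{rec}(t)$ and $b\le t_{dur}(t)-\beta$. This says that $(a,b)$ is below the atom's pair.
- The formula $(\neg\psi)^z$ holds iff $\psi^{-z}$ fails. By induction this means $-z\notin{\downarrow}r^*(\psi,t)$. By Lemma 1, it is equivalent to $z\in{\downarrow}({\sim}r^*(\psi,t))$.
- The formula $(\psi_1\wedge\psi_2)^z$ holds iff $z$ lies in both ${\downarrow}r^*(\psi_1,t)$ and ${\downarrow}r^*(\psi_2,t)$. Lemma 1 gives the claim.
- By induction, $(\psi_1\mathbf U_I\psi_2)^z$ holds iff
$$z\in\bigcup_{t'\in(t+I)\cap\mathbb T}\Big({\downarrow}r^*(\psi_2,t')\cap\bigcap_{t\le t''<t'}{\downarrow}r^*(\psi_1,t'')\Big).$$
By Lemma 1, this set is ${\downarrow}r^*(\psi_1\mathbf U_I\psi_2,t)$.

Taking $z=\mathbf0$ gives Statements 1 and 2. ∎

**Proof of Theorem 2.** *Reduction to the grid.* Since $0\le\alpha\le n$ and $1\le\beta\le n$, the coordinates of the atoms' pairs lie in $[-n-1,n]$. The operations $\sqcup$ and $\sqcap$ create no new finite coordinates. The operation $\sim$ applies the map $y\mapsto-y-1$, which preserves this interval. So all finite coordinates of $r^*(\psi,\xi,t)$ lie in $[-K,K-1]$.

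By Theorem 1, replacing $\infty$ by $K$ identifies the front with the maximal elements of the downward-closed set

$$D=\{z\in\Gamma:(\xi,t)\models\psi^z\}.$$

There is at most one maximal element per column, hence at most $2n+3$. The function $H$ is nonincreasing, and the maximal elements are exactly those selected by the output rule.

*Correctness.* At position $(a,b)$, the walk satisfies this invariant: $H$ has been recorded correctly for all columns left of $a$, and $H\le b$ on all remaining columns. It holds at the start.

In a column step, the block is nonempty because $W_{row}(b)\le W_{col}(a)$. If $\kappa>0$, downward closure and $H(a)\le b$ give $H(a)=b'+\kappa-1$. If $\kappa=0$, then $H(a)<b'$. In both cases, monotonicity of $H$ preserves the invariant.

In a row step, the block is nonempty because $W_{col}(a)<W_{row}(b)$. Exactly the first $\kappa$ points of the segment lie in $D$, so their columns have $H=b$. If the block contains a further column, then $H<b$ on that column and on all later ones. The invariant is again preserved.

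Every step increases $a$ or decreases $b$. The walk therefore ends, and the invariant then determines $H$ everywhere.

*Running time.* For a step at $(a,b)$, let $\omega=\max(W_{col}(a),W_{row}(b))$. All weights are at least $1$, so the block is found in $O(\omega)$ time. The queried segment has weight at most $2\omega$. By Lemma 4, the step takes $O(h^2\omega)$ time.

We charge $\omega$ to rows and columns, which we call lines.

- In outcome (i) of either step, the walk permanently passes the current line of weight $\omega$. Charge that line.
- In outcome (ii), the walk permanently passes every line of the block. Unless the walk ends, the next line becomes current for the first time. By maximality of the block, these lines together weigh more than $\omega$. Charge each of them its weight.

Each line is passed at most once and becomes current at most once. The last step has $\omega$ at most the total weight. Hence the sum of $\omega$ over all steps is at most three times the total weight, which is $O(mn)$ by (2). Preprocessing and output take $O(mn)$ time, so the total is $O(h^2mn)$. ∎

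**Proof of Theorem 3.** In the Orthogonal Vectors problem, we are given $\mathbf u_0,\dots,\mathbf u_{N-1}$ and $\mathbf v_0,\dots,\mathbf v_{N-1}$ in $\{0,1\}^d$. We must decide whether some $\mathbf u_s$ is orthogonal to some $\mathbf v_j$. SETH implies that this cannot be done in time $\mathrm{poly}(d)\,N^{2-\varepsilon}$ for any $\varepsilon>0$ [17].

Given an instance, build a signal with $n=4N$ and the following predicates, where $1\le i\le d$.

- The predicate $p$ has the trace $0^{2N}1^{2N}$.
- The frozen predicate $X_i$ holds exactly at the times $s<N$ with $\mathbf u_s[i]=0$.
- The frozen predicate $Y_i$ holds exactly at the times $N+j$ with $0\le j<N$ and $\mathbf v_j[i]=0$.

Let $\sigma=R_{N,1}(p)\wedge R_{N,1}(\neg p)$ and $z_j=(j,N-1-j)$. At time $N+j$, the two atoms have the pairs $(j,2N-1)$ and $(N,N-1-j)$, so $r^*(\sigma,N+j)=\{z_j\}$. The points $z_j$ are pairwise incomparable. By Theorem 1, for $0\le j,j'<N$, the formula $\sigma^{z_j}$ holds at time $N+j'$ iff $j'=j$.

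Now let

$$\psi=\mathbf F_{[0,N-1]}\bigwedge_{i=1}^d\Big(X_i\vee\mathbf F_{[0,2N]}(Y_i\wedge\sigma)\Big).$$

From every time $s<N$, the inner window contains $[N,2N)$. After tightening by $z_j$, conjunct $i$ therefore holds at $s$ iff $\mathbf u_s[i]=0$ or $\mathbf v_j[i]=0$. Hence $\psi^{z_j}$ holds at time $0$ iff some $\mathbf u_s$ is orthogonal to $\mathbf v_j$.

The formula has $O(d)$ leaves, and the construction takes $O(Nd)$ time. As in the proof of Theorem 2, the front has $O(N)$ pairs. After sorting it, we can test all the $z_j$ in $O(N\log N)$ time. An algorithm running in time $\mathrm{poly}(m)\,n^{2-\varepsilon}$, where we may assume $\varepsilon<1$, would thus solve Orthogonal Vectors in time $\mathrm{poly}(d)\,N^{2-\varepsilon}$. This contradicts SETH. ∎
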